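# Truncating the Drift of the Metropolis Adjusted Langevin Algorithm Truncates the Target

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Langevin algorithm of Atchadé (2006) truncates the gradient at a level $\delta$ in the Euclidean norm and then multiplies it by a learned covariance matrix. This paper determines what such a kernel samples in high dimension before it has converged. For smooth strongly log-concave targets, we show that the truncation acts as a wall. For a class that includes Gaussian targets, the distribution of the chain after $n$ steps is asymptotically the target conditioned on $|\nabla\log\pi|\le\delta/(1-\sqrt{32\log n/(\sigma^2\mathcal I)})$, where $\sigma$ is the scale and $\mathcal I$ is the Fisher information. Tuning the acceptance rate does not detect the wall. On a Gaussian target, with the exact covariance matrix and acceptance rate 0.574, the chain can need $\exp(cd^{2/3})$ steps from a warm start. The asymptotic variance of the adaptive algorithm can be as large. On Gaussian targets, truncating in the norm of the proposal restores polynomial mixing for every $\delta$.

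**Keywords** Adaptive Markov Chain Monte Carlo · Langevin algorithms · Truncated drift · Metastability

**AMS 2000 Subject Classification** 65C05 · 65C40 · 60J22 · 60F10

## 1 Introduction

The Metropolis Adjusted Langevin Algorithm (MALA) uses the gradient of the log-density to build its proposals. For regular targets in dimension $d$, it can be run with a scale of order $d^{-1/6}$, against $d^{-1/2}$ for the Random Walk Metropolis (RWM) algorithm (Roberts and Rosenthal, 1998). Large gradients make MALA unstable, and Roberts and Tweedie (1996) suggested truncating them. Atchadé (2006) proved that the truncated algorithm is geometrically ergodic for super-exponential targets with regular contours. He also made it adaptive: the proposal covariance learns the covariance of the target, and the scale is driven towards a prescribed acceptance rate.

These results hold for every truncation level $\delta$. Since $\delta=0$ gives RWM and $\delta=\infty$ gives MALA, one might expect a poor choice of $\delta$ to cost at most the difference between the two. We ask what the kernel selected by the adaptation actually samples when the truncation is active on part of the space.

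Little quantitative information seems to be available. Bou-Rabee and Vanden-Eijnden (2010) studied the truncated algorithm as a numerical integrator. Livingstone and Zanella (2022) found it sensitive to $\delta$ in simulations with one narrow component, and remarked that truncation may compromise the Langevin scaling. See Power and Vasdekis (2025) for a review. Multiplying the Langevin drift by a fixed constant is known to lead back to the RWM scaling (see e.g., Boisvert-Beaudry and Bédard (2022)). For the untruncated algorithm, lower bounds are given by Chewi et al. (2021), Lee et al. (2021) and Wu et al. (2022). The exponential bounds there come from sets of very small probability, or from scales at which nearly all proposals are rejected.

We show that an intermediate $\delta$ can be exponentially worse than both extremes. The chain moves freely where the drift is not truncated, but it takes an exponentially long time to enter the rest of the space, which may carry 40% of the mass. We identify the exact exponent and the distribution of the chain at every exponential time. We then show that the adaptation selects a scale at which this happens as soon as the probability of no truncation exceeds the target acceptance rate by a margin. No product structure is assumed.

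The mechanism is an energy balance, similar to the one used by Christensen et al. (2005) for the transient phase of MALA. The noise in a proposal increases $-\log\pi$, and the full drift compensates for this increase. A shortened drift does not. But a move and its reversal cannot both increase $-\log\pi$, so one of them has to be a large deviation.

The results are stated in Section 2 and illustrated in Section 3. Section 4 gives an asymptotic formula for the density of accepted moves. The main theorem is proved in Section 5 and the remaining results in Section 6.

## 2 The Truncated Drift in High Dimension

For each $d$, let $\pi$ be a positive density on $\mathbb R^d$, let $\Lambda$ be a positive definite matrix, and let $\sigma,\delta>0$. All of these may depend on $d$. Limits are taken as $d\to\infty$ unless stated otherwise. The truncated drift is

$$D(x)=(1-\psi(x))\nabla\log\pi(x),\qquad \psi(x)=\Big(1-\frac{\delta}{|\nabla\log\pi(x)|}\Big)_+ , \tag{2.1}$$

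so that $\psi(x)$ is the fraction of the gradient that is removed. Let $P$ be the Metropolis-Hastings kernel with proposal $\mathcal N(x+\frac{\sigma^2}{2}\Lambda D(x),\sigma^2\Lambda)$, and let $\tau(\sigma)$ be its acceptance rate in stationarity. For $0\le r\le1$, define

$$K_r=\{\psi\le r\}=\Big\{|\nabla\log\pi|\le\frac{\delta}{1-r}\Big\}.$$

Thus $K_0$ is the set on which the drift is not truncated, and $K_1=\mathbb R^d$. For a matrix, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on $d$.

### 2.1 The Distribution of the Chain at Exponential Times

We use the following assumptions.

**Assumption H1** *The function $\log\pi$ is twice continuously differentiable, and there are constants $0<m\le L$, independent of $d$, such that*

$$mI_d\preceq-\Lambda^{1/2}\,\nabla^2\log\pi(x)\,\Lambda^{1/2}\preceq LI_d,\qquad x\in\mathbb R^d .$$

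**Assumption H2** *The quantity $\sup_x\|\nabla^2\log\pi(x)\,\Lambda\|$ is bounded in $d$.*

Write

$$\mathcal I=\int|\Lambda^{1/2}\nabla\log\pi|^2\,d\pi,\qquad\beta=\sigma^2\mathcal I .$$

Under (H1), integration by parts gives $md\le\mathcal I\le Ld$.

*Remark 2.1*

1. (H1) says that $\Lambda$ is a good preconditioner. It does not restrict the conditioning of $\pi$ itself.
2. (H2) follows from (H1) when the Hessians commute with $\Lambda$. This covers targets with independent components and diagonal $\Lambda$.
3. Both assumptions hold for every Gaussian target with covariance $\Sigma_\pi$ if $\Lambda=\Sigma_\pi+\varepsilon_2I_d$ and $0\preceq\varepsilon_2I_d\preceq\Sigma_\pi$.

**Theorem 2.1** *Assume (H1), $\sigma\to0$ and $\sigma^2d\to\infty$. Let $(X_n)$ be a Markov chain with kernel $P$ and $\mathcal L(X_0)\le M\pi$, where $M$ is fixed. Fix $r\in(0,1]$ and $\eta>0$.*

(i) *We have*

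$$\int_{K_r^c}\pi(dx)\,P(x,\{x\}^c)\le\exp\Big(-\Big(\frac{r^2}{32}-o(1)\Big)\beta\Big). \tag{2.2}$$

*If $X_0\in K_r$ a.s., the probability that the chain leaves $K_r$ before time $\exp((r^2/32-\eta)\beta)$ tends to 0.*

(ii) *Assume also that $\sigma^4d\to\infty$ and $\liminf\pi(K_0)>0$. If $n\ge\exp((r^2/8+\eta)\beta)$, then*

$$\sup_{A\subset K_r}\big|\Pr(X_n\in A)-\Pr(X_n\in K_r)\,\pi(A\mid K_r)\big|\to0 . \tag{2.3}$$

*Under (H2), it suffices that $n\ge\exp((r^2/32+\eta)\beta)$.*

*Proof:* See Section 5. ■

Under (H2) the two exponents match, and this determines the distribution of the chain.

**Corollary 2.1** *Assume (H1), (H2), $\sigma\to0$ and $\sigma^4d\to\infty$. Let $X_0\in K_0$ a.s. and $\mathcal L(X_0)\le M\pi$. Let $n=n(d)$ satisfy $32\log n/\beta\to r^2$ with $r>0$.*

*If $r>1$, then $\|\mathcal L(X_n)-\pi\|_{TV}\to0$. If $r<1$, then*

$$\Big\|\mathcal L(X_n)-\pi\Big(\,\cdot\;\Big|\;|\nabla\log\pi|\le\frac{\delta}{1-r}\Big)\Big\|_{TV}\to0, \tag{2.4}$$

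*provided that $\lim_{u\downarrow0}\limsup_d\pi(|\psi-r|\le u)=0$. This last condition always holds for Gaussian targets.*

*Proof:* See Section 5.3. ■

### 2.2 Consequences for the Adaptive Algorithm

Let $\mu_\pi$ and $\Sigma_\pi$ be the mean and covariance of $\pi$. Algorithm 2.1 of Atchadé (2006) keeps recursive estimates $\mu_n,\Gamma_n$ of them, projected on balls of radius $A_1$. At time $n$ it uses the kernel above with $\Lambda_n=\Gamma_n+\varepsilon_2I_d$ and scale $\sigma_n$. If $\alpha_n$ is the acceptance probability of the proposed move, then $\sigma_{n+1}$ is the projection of $\sigma_n+\gamma_n(\alpha_n-\bar\tau)$ on $[\varepsilon_1,A_1]$.

The parameters thus aim at $\Lambda_\pi=\Sigma_\pi+\varepsilon_2I_d$ and at a solution of $\tau(\sigma)=\bar\tau$. The next result locates all such solutions.

**Theorem 2.2** *Assume (H1), and fix $\bar\tau,\eta,r\in(0,1)$. The following hold for $d$ large.*

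(i) *$\tau(\sigma)<\bar\tau$ for all $\sigma\ge\sigma_+:=Cd^{-1/6}$.*

(ii) *If*

$$\pi\big(|\nabla\log\pi|\le(1-\eta)\delta\big)\ge\bar\tau+\eta, \tag{2.5}$$

*then $\tau(\sigma)>\bar\tau$ for all $\sigma\le\sigma_-:=cd^{-1/4}$. For Gaussian targets one can take $\sigma_-=cd^{-1/6}$.*

(iii) *If instead $\pi(K_r)\le\bar\tau-\eta$, every solution of $\tau(\sigma)=\bar\tau$ is $O(d^{-1/2})$.*

*Proof:* See Section 6.1. ■

So a severe truncation is noticed by the adaptation, which falls back to the RWM scale. A milder one is not noticed, and Theorem 2.1 (i) then applies at every solution. For Gaussian targets, so does Theorem 2.1 (ii). The adaptive chain inherits the slow mixing.

**Theorem 2.3** *Assume (H1) with $\Lambda=\Lambda_\pi$, and (2.5). Let $W=\{|\nabla\log\pi|>2\delta\}$ satisfy $\log(1/\pi(W))=o(d^{1/2})$. Let $(X_n)$ be generated by the adaptive algorithm from any starting point, with $\gamma_n=\min(1,c_0/n)$, $|\mu_\pi|\le A_1$, $|\Sigma_\pi|\le A_1$ and $[\sigma_-,\sigma_+]\subset[\varepsilon_1,A_1]$. Then for $d$ large,*

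$$\liminf_{n\to\infty}\;n\,\mathbb E\Big[\Big(\frac1n\sum_{i=1}^n\mathbf 1_W(X_i)-\pi(W)\Big)^2\Big]\ge\exp(cd^{1/2}). \tag{2.6}$$

*For Gaussian targets, $d^{1/2}$ can be replaced by $d^{2/3}$ in both places.*

*Proof:* See Section 6.2. ■

*Remark 2.2*

1. Theorem 2.3 does not require $\tau$ to be monotone, or the solution of $\tau(\sigma)=\bar\tau$ to be unique.
2. Theorem 2.1 concerns fixed parameters, as when the adaptation is stopped after a tuning phase. For the chain that keeps adapting we prove the asymptotic bound (2.6), and we do not claim (2.4).
3. We do not know whether the constant 32 in Theorem 2.1 (ii) is valid without (H2).

### 2.3 Truncating in the Norm of the Proposal

Under (H1), $|\Lambda^{1/2}\nabla\log\pi|$ is concentrated, whereas $|\nabla\log\pi|$ need not be. If the first norm is used in (2.1), all typical states are truncated by nearly the same amount, and the average acceptance rate is representative of all of them.

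**Proposition 2.1** *Let $\pi$ be Gaussian and $\Lambda=\Sigma_\pi$. Replace $\psi$ in (2.1) by $(1-\delta/|\Lambda^{1/2}\nabla\log\pi|)_+$, where $\delta=\delta(d)\in(0,\infty]$ is arbitrary. Let $\sigma$ be any solution of $\tau(\sigma)=\bar\tau$. Then $\sigma^{-2}\le Cd$. Moreover, if $\mathcal L(X_0)\le M\pi$ and $n\ge\sigma^{-2}d^{\eta}$ for a fixed $\eta>0$, then $\|\mathcal L(X_n)-\pi\|_{TV}\to0$.*

*Proof:* See Section 6.3. ■

## 3 Examples

In both examples $\bar\tau=0.574$, $\pi=\mathcal N(0,\Sigma_\pi)$ with $\Sigma_\pi=\mathrm{diag}(b^2,1,\dots,1)$ and $b\le 1$, and $\Lambda=\Sigma_\pi+\varepsilon_2I_d$ with $\varepsilon_2\le b^2$. We write $Z_1=x_1/b$.

### 3.1 A Gaussian Distribution with One Narrow Component

Take $b=1/d$ and $\delta=1/b$. At $d=1000$, this corresponds to the values $\delta=1000$ and $\varepsilon_2=10^{-6}$ used by Atchadé (2006).

Here $|\nabla\log\pi|/\delta=|Z_1|+o_P(1)$, so $\pi(K_0)\to0.683$ and (2.5) holds with $\eta=0.05$. By Theorem 2.2, every scale with acceptance rate 0.574 is of order $d^{-1/6}$. Also $\beta\sim\sigma^2d$.

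Start the chain from $\pi(\cdot\mid K_0)$, which is at most $1.5\,\pi$ for $d$ large. The density of $X_n$ with respect to $\pi$ never exceeds $1/\pi(K_0)$. Applying Theorem 2.1 (i) with $r$ arbitrarily small, we see that $\mathcal L(X_n)$ stays within $o(1)$ of $\pi(\cdot\mid K_0)$ as long as $\log n=o(d^{2/3})$. Under this distribution, the first component has only 29% of its true variance.

At time $\exp(r^2\sigma^2d/32)$ with $0<r<1$, Corollary 2.1 shows that $Z_1$ is asymptotically a standard normal variable conditioned on $|Z_1|\le1/(1-r)$. The distance to stationarity then tends to $2\Phi(-1/(1-r))$, where $\Phi$ is the normal distribution function.

Since the constant $1/32$ is small, this effect should not be expected in dimensions such as $d=20$.

### 3.2 A Generous Truncation Level

Take any $b=o(d^{-1/6})$. Let $\delta=A(\mathrm{tr}\,\Sigma_\pi^{-1})^{1/2}$, which is $A$ times the root mean square gradient, for any fixed $A\ge2$. Markov's inequality gives (2.5) with $\eta=0.1$. Moreover,

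$$\pi(W)\ge\Pr(|Z_1|>2\delta b),\qquad(\delta b)^2\le A^2(1+db^2)=o(d^{2/3}).$$

So Theorem 2.3 gives the lower bound $\exp(cd^{2/3})$, however large $A$ is.

## 4 An Asymptotic Formula for the Accepted Moves

From now on we work in the coordinates $\Lambda^{-1/2}x$, and keep the names $\pi,\psi,K_r,P$. Write $U=-\log\pi$ and $h=\sigma^2$. Then $mI_d\preceq\nabla^2U\preceq LI_d$ and $\mathcal I=\pi(|\nabla U|^2)$. The proposal is

$$Y=x-\tfrac h2(1-\psi(x))\nabla U(x)+\sigma Z,\qquad Z\sim\mathcal N(0,I_d). \tag{4.1}$$

Let $q(x,y)$ be its density, and define

$$k(x,y)=\min\Big(q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big).$$

Let $\nu$ and $\rho$ be the measures with densities $\pi(x)q(x,y)$ and $\pi(x)k(x,y)$. Then $\rho$ is symmetric, $\rho\le\nu$, and the mass of $\rho$ is $\tau(\sigma)$. We write $q_0,Q_0,\nu_0$ for the proposal density, proposal kernel and joint distribution when $\psi\equiv0$.

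In this section $h\to0$, and $\psi$ may be any measurable function with values in $[0,1]$. We use two standard consequences of $\nabla^2U\succeq mI_d$ (Bakry et al., 2014). The first is $\mathrm{Var}_\pi(g)\le\pi(|\nabla g|^2)/m$. The second is $\pi(|g-\pi(g)|\ge t)\le2e^{-mt^2/2}$ for 1-Lipschitz $g$. Applied to the $L$-Lipschitz function $|\nabla U|$, they give, for fixed $\varepsilon>0$ and $d$ large,

$$\pi\big(\,\big||\nabla U|^2-\mathcal I\big|>\varepsilon\mathcal I\big)\le e^{-cd}. \tag{4.2}$$

In bounds of the form $e^{-cd}$, the constant $c$ may depend on $\varepsilon$. The constants in $O(\varepsilon)$ and $C\varepsilon$ do not.

**Lemma 4.1** *Let $V:\mathbb R^d\to\mathbb R^d$ be continuously differentiable and $L$-Lipschitz, with $|V-\nabla U|\le L\sqrt{hd}$. For fixed $\varepsilon>0$ and $d$ large,*

$$\pi(|\mathrm{div}\,V-\mathcal I|>\varepsilon\mathcal I)\le e^{-cd}.$$

*Proof:* For $|\lambda|\le1/(2L)$, the map $x\mapsto x+\lambda V(x)$ is a diffeomorphism of $\mathbb R^d$, and $\log\det(I_d+\lambda\nabla V)\ge\lambda\,\mathrm{div}\,V-\lambda^2L^2d$. Changing variables in $\int e^{-U}=1$ gives

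$$1\ge\int\exp\Big(\lambda(\mathrm{div}\,V-V\cdot\nabla U)-\tfrac L2\lambda^2|V|^2-\lambda^2L^2d\Big)\,d\pi .$$

On $\{|\nabla U|^2\le2\mathcal I\}$ we have $|V|^2\le Cd$ and $V\cdot\nabla U=|\nabla U|^2+o(d)$. Take $\lambda$ to be a small positive, and then a small negative, multiple of $\varepsilon$. By Markov's inequality, the part of this set where $|\mathrm{div}\,V-V\cdot\nabla U|>\varepsilon\mathcal I/2$ has probability at most $2e^{-cd}$. We conclude with (4.2). ■

Define

$$a(x,y)=U(y)-U(x)-(y-x)\cdot\nabla U(x),\qquad s(x,y)=\frac{U(y)-U(x)}{\beta}.$$

For $\varepsilon\in(0,1)$, we call the pair $(x,y)$ *$\varepsilon$-regular* if each of the four numbers

$$h|\nabla U(x)|^2,\qquad h|\nabla U(y)|^2,\qquad 2a(x,y),\qquad 2a(y,x)$$

is within $\varepsilon\beta$ of $\beta$.

For such a pair, strong convexity gives $|y-x|\le C\sqrt{hd}$. Both partial gradients of $a$ have norm at most $L|y-x|$. Hence moving $x$ or $y$ by $O(h\sqrt d)$ changes the four numbers by $O(h^{3/2}d)=o(\beta)$. It follows that, for $d$ large,

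$$\text{an }\varepsilon\text{-regular pair with one point moved by }O(h\sqrt d)\text{ is }2\varepsilon\text{-regular.} \tag{4.3}$$

**Proposition 4.1** *Fix $\varepsilon\in(0,1)$, and let $\varphi$ be the density of $\mathcal N(0,hI_d)$.*

(i) *For $d$ large, the pairs that are not $\varepsilon$-regular have $\nu$-probability at most $e^{-cd}$.*

(ii) *If $(x,y)$ is $\varepsilon$-regular and $s=s(x,y)$, then*

$$q(x,y)=\varphi(y-x)\exp\Big(\frac\beta2\Big[\big(s-\tfrac12\big)^2-\big(s-\tfrac{\psi(x)}2\big)^2+O(\varepsilon)\Big]\Big), \tag{4.4}$$

$$k(x,y)=\varphi(y-x)\exp\Big(\frac\beta2\Big[\big(s-\tfrac12\big)^2-\max\Big\{\big(s-\tfrac{\psi(x)}2\big)^2,\big(s+\tfrac{\psi(y)}2\big)^2\Big\}+O(\varepsilon)\Big]\Big). \tag{4.5}$$

*Proof:*

(i) By (4.3), it suffices to treat the pair $(X,X+\sigma Z)$ with $X\sim\pi$. For fixed $x$, put

$$F_1(z)=2a(x,x+\sigma z),$$

$$F_2(z)=a(x,x+\sigma z)+a(x+\sigma z,x)=\sigma z\cdot\big(\nabla U(x+\sigma z)-\nabla U(x)\big).$$

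Let $V_t(x)=\mathbb E\nabla U(x+\sqrt tZ)$ and $\bar V=h^{-1}\int_0^hV_t\,dt$. The heat equation and Gaussian integration by parts give

$$\mathbb EF_1(Z)=h\,\mathrm{div}\,\bar V(x),\qquad\mathbb EF_2(Z)=h\,\mathrm{div}\,V_h(x).$$

Lemma 4.1 applies to $\bar V$ and $V_h$. So both means are within $\varepsilon\beta/6$ of $\beta$, except for $x$ in a set of probability $e^{-cd}$.

Next, $|\nabla F_j(z)|\le2Lh|z|$. We use the Gaussian inequality $\mathbb Ee^{\lambda(F-\mathbb EF)}\le\mathbb Ee^{2\lambda^2|\nabla F|^2}$ (Pisier, 1986). For $F=F_j$ and $|\lambda|Lh\le1/6$, its right side is at most $\exp(16\lambda^2L^2h^2d)$. Taking $|\lambda|$ to be a small multiple of $\varepsilon/h$ yields

$$\Pr\big(|F_j-\mathbb EF_j|>\varepsilon\beta/6\big)\le2e^{-cd}.$$

This controls $2a(X,X+\sigma Z)=F_1$ and $2a(X+\sigma Z,X)=2F_2-F_1$. The two gradients are controlled by (4.2) and $|\nabla U(X+\sigma Z)-\nabla U(X)|\le L\sigma|Z|$.

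(ii) Write $\theta=1-\psi(x)$. Then

$$q(x,y)=\varphi(y-x)\exp\Big(-\tfrac\theta2(y-x)\cdot\nabla U(x)-\tfrac{\theta^2}8h|\nabla U(x)|^2\Big).$$

We have $(y-x)\cdot\nabla U(x)=\beta s-a(x,y)=\beta(s-\frac12+O(\varepsilon))$, and completing the square gives (4.4).

Now apply (4.4) to $(y,x)$, for which $s$ becomes $-s$, and multiply by $\pi(y)/\pi(x)=e^{-\beta s}$. Since $(s+\frac12)^2-2s=(s-\frac12)^2$, we obtain (4.5). ■

## 5 Proof of Theorem 2.1

### 5.1 Proof of Theorem 2.1 (i)

The left side of (2.2) is $\rho(\psi(x)>r)$. Since $\rho$ is symmetric, $s$ is antisymmetric and $\psi\ge0$,

$$\rho(\psi(x)>r)\le\rho\big(\psi(x)>r,\ s\le\tfrac r4\big)+\rho\big(s<-\tfrac r4\big)\le2\,\nu\Big(s-\frac{\psi(x)}2\le-\frac r4\Big).$$

If $(x,Y)$ is $\varepsilon$-regular, then (4.1) gives

$$\big|\beta\big(s-\tfrac{\psi(x)}2\big)-\sigma Z\cdot\nabla U(x)\big|\le\varepsilon\beta .$$

Given $x$, the variable $\sigma Z\cdot\nabla U(x)$ is centered Gaussian with variance $h|\nabla U(x)|^2$. Regularity requires this variance to be at most $(1+\varepsilon)\beta$. By Proposition 4.1 (i), for $\varepsilon<r/4$,

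$$\rho(\psi(x)>r)\le2\exp\Big(-\frac{(r/4-\varepsilon)^2}{2(1+\varepsilon)}\,\beta\Big)+2e^{-cd}.$$

Since $\beta\to\infty$, $\beta=o(d)$ and $\varepsilon$ is arbitrary, (2.2) follows.

Finally, $\mathcal L(X_i)\le M\pi$ for all $i$. So the chain leaves $K_r$ by time $n$ with probability at most $nM\rho(K_r\times K_r^c)$, and this is at most $nM$ times the left side of (2.2). ■

### 5.2 Proof of Theorem 2.1 (ii)

Suppose that $\psi(x)=0$ and $\psi(y)=r$. The maximum in (4.5) is then smallest at $s=-r/4$. So the cheapest way out of $K_0$ starts from a state whose energy $U$ is above its typical value by $r\beta/4$. We construct such states with the map

$$S(w)=w+\kappa h\nabla U(w).$$

Take $\kappa=r/4$ under (H2), and $\kappa=0$ otherwise. Put $J=\frac12\max(\kappa,\frac r2-\kappa)^2$, which equals $r^2/32$ in the first case and $r^2/8$ in the second. In both cases,

$$\sup_{w\in K_0}\psi(S(w))\to0. \tag{5.1}$$

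This is trivial for $\kappa=0$. In the original coordinates, $S(w)=w-\kappa h\Lambda\nabla\log\pi(w)$. So under (H2) we have $|\nabla\log\pi(S(w))|\le(1+Ch)|\nabla\log\pi(w)|$, which gives (5.1).

We also need a standard comparison with the Langevin diffusion (see e.g., Dalalyan (2017)). Let $(\xi_t)$ be the stationary solution of $d\xi_t=-\frac12\nabla U(\xi_t)dt+dB_t$, and let $T$ be its transition kernel at time $h$. By reversibility and the spectral theorem,

$$\mathbb E\big(g(\xi_t)-g(\xi_0)\big)^2\le t\,\pi(|\nabla g|^2). \tag{5.2}$$

Girsanov's theorem then bounds the Kullback-Leibler divergence:

$$\int\mathrm{KL}\big(T(w,\cdot)\,|\,Q_0(w,\cdot)\big)\,\pi(dw)\le\frac18\int_0^h\mathbb E|\nabla U(\xi_t)-\nabla U(\xi_0)|^2dt\le\frac{L^2h^2d}{16}. \tag{5.3}$$

The next two lemmas are under the assumptions of Theorem 2.1 (ii).

**Lemma 5.1** *Let $A=A(d)$ satisfy $\pi(A)\ge p$, with $p>0$ fixed. Then for every $\varepsilon>0$,*

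$$\pi\{w:\ Q_0(w,A)<e^{-\varepsilon\beta}\}\to0 .$$

*Proof:* Since $T$ preserves $\pi$, we have $T(w,A)\ge p/2$ on a set of probability at least $p/2$. By (5.3), this set has a subset $G$ with $\pi(G)\ge p/4$ on which the divergence is at most $Ch^2d$. The inequality $T(w,A)\log(1/Q_0(w,A))\le\mathrm{KL}+\log2$ then gives

$$Q_0(w',A)\ge e^{-C(h^2d+1)},\qquad w'\in G .$$

For $d$ large, $w\mapsto w-\frac h2\nabla U(w)$ is 1-Lipschitz. The Cauchy-Schwarz inequality for two Gaussian densities therefore gives

$$Q_0(w,A)\ge Q_0(w',A)^2\,e^{-|w-w'|^2/h}.$$

Let $R=(h^2d)^{1/4}$, which tends to infinity. By concentration, $\pi\{w:\mathrm{dist}(w,G)\ge R\}\to0$. Both $h^2d+1$ and $R^2/h$ are $o(\beta)$, and the lemma follows. ■

**Lemma 5.2** *Let $A\subset K_r$ satisfy $\pi(A)\ge p$, with $p>0$ fixed. Then for every $\eta'>0$,*

$$\pi\{w\in K_0:\ P(S(w),A)<e^{-(J+\eta')\beta}\}\to0 .$$

*Proof:* Fix a small $\varepsilon>0$. We have $\mathrm{Var}_\pi(U)\le\mathcal I/m=o(\beta^2)$. After removing from $A$ a set of vanishing probability, we may therefore assume that $|U-\pi(U)|\le\varepsilon\beta$ on $A$.

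Let $A_w$ be the set of $y\in A$ such that $(w,y)$ is $\varepsilon$-regular. Apply Lemma 5.1, and apply Proposition 4.1 (i) to $\nu_0$ together with Markov's inequality. Since $\beta=o(d)$, all $w$ outside a set of vanishing probability satisfy

$$|U(w)-\pi(U)|\le\varepsilon\beta,\qquad Q_0(w,A_w)\ge\tfrac12e^{-\varepsilon\beta}. \tag{5.4}$$

Take such a $w$ in $K_0$. Let $x=S(w)$ and $y\in A_w$. Then $s(w,y)=O(\varepsilon)$, and (4.4) with $\psi\equiv0$ gives

$$q_0(w,y)=\varphi(y-w)\,e^{\beta(1/8+O(\varepsilon))}.$$

Since $(y-w)\cdot\nabla U(w)=\beta(-\frac12+O(\varepsilon))$, we also have

$$\varphi(y-x)=\varphi(y-w)\,e^{-\beta((\kappa+\kappa^2)/2+O(\varepsilon))}.$$

By (4.3), the pair $(x,y)$ is $2\varepsilon$-regular. Since $U(x)-U(w)=\kappa h|\nabla U(w)|^2+O(h^2d)$, we have $s(x,y)=-\kappa+O(\varepsilon)$. By (5.1) and $0\le\psi(y)\le r$, the maximum in (4.5) is at most $2J+O(\varepsilon)$.

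We now use the identity $\frac12(\kappa+\frac12)^2=\frac12(\kappa+\kappa^2)+\frac18$. Together with (4.5) and the last two displays, it gives

$$k(x,y)\ge q_0(w,y)\,e^{-(J+C\varepsilon)\beta}.$$

Integrate over $y\in A_w$, use (5.4), and choose $\varepsilon$ small. ■

We can now prove (2.3). Let $f_n$ be the density of $\mathcal L(X_n)$ with respect to $\pi$. By reversibility, $f_{n+1}=Pf_n$ and $0\le f_n\le M$. By the spectral theorem, the sequence $\pi(f_n^2)-\pi(f_{n+1}^2)$ is nonincreasing, and its sum is at most $M$. Hence

$$\iint\pi(dx)P(x,dy)\,\big(f_n(y)-f_{n+1}(x)\big)^2=\pi(f_n^2)-\pi(f_{n+1}^2)\le\frac M{n+1}. \tag{5.5}$$

Let $\bar f$ be the mean of $f_n$ under $\pi(\cdot\mid K_r)$. If (2.3) fails, there is $u>0$ such that $\int_{K_r}|f_n-\bar f|\,d\pi\ge4u$ along a subsequence. The sets

$$A^+=K_r\cap\{f_n\ge\bar f+u\},\qquad A^-=K_r\cap\{f_n\le\bar f-u\}$$

then have probability at least $u/M$.

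Fix a small $\varepsilon>0$. Let $E$ be the set of $w\in K_0$ such that $P(S(w),A^\pm)\ge e^{-(J+\varepsilon)\beta}$ for both signs, and such that $|\nabla U(w)|^2$ and $\Delta U(w)$ are within $\varepsilon\mathcal I$ of $\mathcal I$. By Lemma 5.2, (4.2) and Lemma 4.1 with $V=\nabla U$, we have $\pi(E)\ge\pi(K_0)-o(1)$.

The map $S$ is injective. On $E$,

$$\log\frac{\pi(S(w))\det\nabla S(w)}{\pi(w)}\ge\kappa h\big(\Delta U(w)-|\nabla U(w)|^2\big)-Ch^2d\ge-\varepsilon\beta .$$

So $\pi(S(E))\ge e^{-\varepsilon\beta}\pi(E)$.

For every $x$, we have $|f_n(y)-f_{n+1}(x)|\ge u$ either for all $y\in A^+$ or for all $y\in A^-$. Restricting (5.5) to $x\in S(E)$ therefore gives

$$\frac M{n+1}\ge u^2\,\pi(E)\,e^{-(J+2\varepsilon)\beta}.$$

For $2\varepsilon<\eta$ and $d$ large, this contradicts $n\ge e^{(J+\eta)\beta}$. ■

### 5.3 Proof of Corollary 2.1

The assumptions on $X_0$ imply $\pi(K_0)\ge1/M$. If $r>1$, apply Theorem 2.1 (ii) to $K_1=\mathbb R^d$.

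If $r<1$, take $u>0$ small. By Theorem 2.1 (i), $\Pr(X_n\in K_{r+u})\to1$. By Theorem 2.1 (ii), $f_n$ is within $o(1)$ of a constant in $L^1(K_{r-u},\pi)$. Since $f_n\le M$, the distance in (2.4) is at most $CM\pi(K_{r+u}\setminus K_{r-u})+o(1)$. Letting $u\downarrow0$ gives (2.4).

For a Gaussian target, let $F(t)=\pi(|\nabla\log\pi|\le t)$ in the original coordinates. By Prékopa's theorem, $F$ is log-concave, and $1/M\le F\le1$ on $[\delta,\infty)$. Hence $F'(t)\le\log M/(t-\delta)$ for $t>\delta$. This gives $\pi(|\psi-r|\le u)\le Cu$ for small $u$. ■

## 6 Proofs of the Remaining Results

### 6.1 Proof of Theorem 2.2

(i) This part holds for any measurable $\psi$ with values in $[0,1]$. Place the minimum of $U$ at the origin. Integration by parts gives $\pi(x\cdot\nabla U)=d$, whence $\pi(|x|^2)\le d/m$. It also gives

$$\pi\big((x\cdot\nabla U-d)^2\big)=d+\pi(x\cdot\nabla^2U\,x)\le Cd .$$

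By these bounds and (4.2), there is a constant $R$ such that, for $d$ large, the set

$$E=\big\{|x\cdot\nabla U-d|\le R\sqrt d,\ \ |x|^2\le Rd,\ \ |\nabla U|^2\ge md/2\big\}$$

has probability at least $1-\bar\tau/8$.

With $Y$ as in (4.1), put $e(x)=\mathbb E|Y|^2-|x|^2$. For $x\in E$, a direct computation gives

$$e(x)\ge hd\Big(\psi(x)+\frac{mh}8(1-\psi(x))^2\Big)-Rh\sqrt d,\qquad\mathrm{Var}(|Y|^2)\le4h\big(Rd+e(x)\big).$$

Suppose that $\tau(\sigma)\ge\bar\tau$. By the symmetry of $\rho$, we have $\nu(|y|\le|x|)\ge\bar\tau/2$. So some $x\in E$ has $\Pr(|Y|\le|x|)\ge\bar\tau/4$. For this $x$, Chebyshev's inequality gives $e(x)\le C(\sqrt{hd}+h)$, and hence

$$\psi(x)+\frac{mh}8(1-\psi(x))^2\le\frac C{\sqrt{hd}}+\frac C{\sqrt d}. \tag{6.1}$$

The left side is at least $c\min(1,h)$. For $d$ large, this forces $h\le1$, and then $h^3d\le C$.

(ii) Let $B=\Lambda^{-1/2}$ and $N=|B\nabla U|$, so that $K_0=\{N\le\delta\}$. We first show that

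$$|B|\le C\delta. \tag{6.2}$$

Let $v$ be a unit leading eigenvector of $B$, so that $N\ge\|B\|\,|v\cdot\nabla U|$. On each line parallel to $v$, the function $v\cdot\nabla U$ increases at rate at least $m$, and the conditional density of $\pi$ is at most $\sqrt L$. Hence $\bar\tau\le\pi(N\le\delta)\le C\delta/\|B\|$.

It follows that $\mathrm{Var}_\pi(N)\le L^2\|B\|^2/m\le C\delta^2$. Together with $\pi(N\le\delta)\ge\bar\tau$, this gives $\pi(N^2)\le C\delta^2$. But $\pi(N^2)=\mathrm{tr}(B\,\pi(\nabla^2U)B)\ge m|B|^2$, which proves (6.2).

On $K_0\times K_0$, the measure $\rho$ is the minimum of $\nu_0$ and its transpose. So for any symmetric probability measure $\nu_*$,

$$\tau(\sigma)\ge\nu_*(K_0\times K_0)-2\|\nu_0-\nu_*\|_{TV}.$$

Take $\nu_*=\mathcal L(\xi_0,\xi_h)$. By (5.2) and (6.2),

$$\int|B\nabla U(y)-B\nabla U(x)|^2\,d\nu_*\le Ch|B|^2\le Ch\delta^2. \tag{6.3}$$

By (2.5) and Markov's inequality, $\nu_*(K_0\times K_0)\ge\bar\tau+\eta-Ch/\eta^2$. By (5.3) and Pinsker's inequality, $\|\nu_0-\nu_*\|_{TV}\le Ch\sqrt d$. Thus $\tau(\sigma)>\bar\tau$ for $h\le cd^{-1/2}$.

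If $U(x)=\frac12x\cdot Hx+\text{const}$, take instead for $\nu_*$ the distribution of

$$\big(X,\ (I_d-hH)^{1/2}X+\sigma Z\big),\qquad X\sim\pi. \tag{6.4}$$

It is symmetric, has marginals $\pi$, and satisfies (6.3). The conditional means of $y$ under $\nu_*$ and $\nu_0$ differ by at most $L^2h^2|x|/2$. So $\|\nu_0-\nu_*\|_{TV}\le Ch^{3/2}\sqrt d$, and $\tau(\sigma)>\bar\tau$ for $h\le cd^{-1/3}$.

(iii) At a solution, $\sigma\to0$ by (i), and the left side of (2.2) is at least $\bar\tau-\pi(K_r)\ge\eta$. By Theorem 2.1 (i), $\sigma^2d$ cannot tend to infinity along any subsequence. ■

### 6.2 Proof of Theorem 2.3

We first work with $d$ fixed, so that constants may depend on $d$. Write $\vartheta_n=(\mu_n,\Gamma_n,\sigma_n)$, and let $V_\alpha\ge1$ be proportional to $\pi^{-\alpha}$. Assumption (H1) implies the tail condition (A1) of Atchadé (2006). We use the following results of that paper, none of which requires its condition (A2)(ii).

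(a) For $0<\alpha<1$, the kernels $P_\vartheta$ are $V_\alpha$-geometrically ergodic uniformly in $\vartheta$, and Lipschitz in $\vartheta$ for the $V_\alpha$-norm. Also $\sup_n\mathbb EV_\alpha(X_n)<\infty$ and $|\vartheta_{n+1}-\vartheta_n|\le C\gamma_nV_\alpha(X_{n+1})$ (Propositions 2.1 and 2.2 and Section 5 there).

(b) If $G(x,\vartheta)$ and its Lipschitz constant in $\vartheta$ are bounded by $CV_{1/4}(x)$, then $\mathbb E[G(X_n,\vartheta_n)-\pi(G(\cdot,\vartheta_n))]\to0$ as $n\to\infty$ (Theorem 4.1 (i) there, with (a)).

(c) $\Gamma_n\to\Sigma_\pi$ in mean square (Section 5.2 there).

*Location of $\sigma_n$:* Let $\omega(\sigma)$ be the squared distance from $\sigma$ to $[\sigma_-,\sigma_+]$. Projection on $[\varepsilon_1,A_1]$ does not increase $\omega$. Apply (b) to $G=\omega'(\sigma)(P_\vartheta(x,\{x\}^c)-\bar\tau)$, and then use (c). We obtain

$$\mathbb E\,\omega(\sigma_{n+1})\le\mathbb E\,\omega(\sigma_n)+\gamma_n\,\mathbb E\big[\omega'(\sigma_n)(\tau(\sigma_n)-\bar\tau)\big]+o(\gamma_n).$$

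By Theorem 2.2, the continuous function $\omega'\cdot(\tau-\bar\tau)$ vanishes on $[\sigma_-,\sigma_+]$ and is negative elsewhere. So for each $u>0$ there is $c_u>0$ such that it is at most $-c_u(\omega-u)$ on $[\varepsilon_1,A_1]$. Since $\sum\gamma_n=\infty$, we get $\limsup\mathbb E\,\omega(\sigma_n)\le u$. Therefore $\mathbb E\,\omega(\sigma_n)\to0$.

*The mean square error:* Let $f=\mathbf 1_W-\pi(W)$ and $g_\vartheta=\sum_{j\ge0}P_\vartheta^jf$. By (a), the functions $g_\vartheta$ and $P_\vartheta g_\vartheta$, and their Lipschitz constants in $\vartheta$, are bounded by $CV_{1/8}$. Write

$$\sum_{i=1}^nf(X_i)=\sum_{i=1}^n\big[g_{\vartheta_{i-1}}(X_i)-P_{\vartheta_{i-1}}g_{\vartheta_{i-1}}(X_{i-1})\big]+R_n .$$

Summation by parts and (a) give $(\mathbb ER_n^2)^{1/2}\le C(1+\sum_{i\le n}\gamma_i)=o(\sqrt n)$.

The first sum on the right is a martingale. Its second moment is $\sum_{i<n}\mathbb EG(X_i,\vartheta_i)$, where now $G=P_\vartheta g_\vartheta^2-(P_\vartheta g_\vartheta)^2$. The quantity $\pi(G(\cdot,\vartheta))$ is the asymptotic variance of $f$ under $P_\vartheta$, and it is continuous in $\vartheta$. Denote it by $v(\sigma)$ when $\Gamma=\Sigma_\pi$. By (b), (c) and the previous step, the left side of (2.6) is at least $\min_{[\sigma_-,\sigma_+]}v(\sigma)$.

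*The asymptotic variance:* Jensen's inequality for the spectral measure of $f$ gives

$$v(\sigma)\ge\frac{2\,\pi(W)^2\,\pi(W^c)^2}{\rho(W\times W^c)}-1 .$$

Now let $d\to\infty$, and apply (2.2) with $r=1/2$ at the minimizing $\sigma$. This gives $\rho(W\times W^c)\le e^{-\beta/129}$ for $d$ large. Here $\beta\ge m\sigma_-^2d$, which is of order $d^{1/2}$ in general and $d^{2/3}$ for Gaussian targets. Since $\pi(W^c)\ge\bar\tau$ and $\log(1/\pi(W))=o(\beta)$, the theorem follows. ■

### 6.3 Proof of Proposition 2.1

In our coordinates, $\pi=\mathcal N(0,I_d)$ and $\psi(x)|x|=(|x|-\delta)_+$. The proof of Theorem 2.2 (i) applies and gives $\sigma\le Cd^{-1/6}$. By (6.1), it also gives a point $x$ with $||x|-\sqrt d|\le R$ and $\psi(x)\le C/(\sigma\sqrt d)$. Hence $\sigma(\sqrt d-\delta)_+\le C$.

Let $\nu_*$ be given by (6.4) with $H=I_d$, and put $z=(y-\sqrt{1-h}\,x)/\sigma$. Then

$$\frac{d\nu}{d\nu_*}=\exp\big(\zeta(x)\cdot z-\tfrac12|\zeta(x)|^2\big),\qquad|\zeta(x)|\le\tfrac\sigma2(|x|-\delta)_++\tfrac{\sigma^3}2|x|,$$

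where $\sigma\zeta(x)$ is the difference of the two conditional means. In particular,

$$1-\bar\tau\le2\|\nu-\nu_*\|_{TV}\le\pi(|\zeta|)\le\sigma\sqrt d,$$

which proves $\sigma^{-2}\le Cd$.

On $\{|x|\le\sqrt d+d^{1/6}\}$ we have $|\zeta|\le C$. So $d\nu/d\nu_*\ge\exp(-C\sqrt{\log d})$ outside a set of $\nu_*$-probability $O(d^{-2})$. The same holds for the transpose of $\nu$. Therefore, for $d$ large, $\rho\ge d^{-\eta/2}\nu_*$ outside such a set.

The kernel of (6.4) has norm $\sqrt{1-h}$ on centered functions in $L^2(\pi)$. So $\int(f(y)-g(x))^2d\nu_*\ge h\,\mathrm{Var}_\pi(f)$ for all $f,g\in L^2(\pi)$. Inserting these bounds in (5.5) gives

$$\frac M{n+1}\ge d^{-\eta/2}\big(h\,\mathrm{Var}_\pi(f_n)-CM^2d^{-2}\big).$$

Since $h\ge c/d$ and $nh\ge d^\eta$, we conclude that $\mathrm{Var}_\pi(f_n)\to0$, and hence $\|\mathcal L(X_n)-\pi\|_{TV}\to0$. ■

## References

Y. F. Atchadé, "An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift," *Methodology and Computing in Applied Probability* vol. 8 pp. 235–254, 2006.

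D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

G. Boisvert-Beaudry, and M. Bédard, "MALA with annealed proposals: a generalization of locally and globally balanced proposal distributions," *Statistics and Computing* vol. 32, 2022.

N. Bou-Rabee, and E. Vanden-Eijnden, "Pathwise accuracy and ergodicity of Metropolized integrators for SDEs," *Communications on Pure and Applied Mathematics* vol. 63 pp. 655–696, 2010.

S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet, "Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm," *Conference on Learning Theory*, 2021.

O. F. Christensen, G. O. Roberts, and J. S. Rosenthal, "Scaling limits for the transient phase of local Metropolis-Hastings algorithms," *Journal of the Royal Statistical Society B* vol. 67 pp. 253–268, 2005.

A. S. Dalalyan, "Theoretical guarantees for approximate sampling from smooth and log-concave densities," *Journal of the Royal Statistical Society B* vol. 79 pp. 651–676, 2017.

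Y. T. Lee, R. Shen, and K. Tian, "Lower bounds on Metropolized sampling methods for well-conditioned distributions," *Advances in Neural Information Processing Systems* vol. 34, 2021.

S. Livingstone, and G. Zanella, "The Barker proposal: combining robustness and efficiency in gradient-based MCMC," *Journal of the Royal Statistical Society B* vol. 84 pp. 496–523, 2022.

G. Pisier, "Probabilistic methods in the geometry of Banach spaces," In *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 1986.

S. Power, and G. Vasdekis, "Some aspects of robustness in modern Markov Chain Monte Carlo," arXiv:2511.21563, 2025.

G. O. Roberts, and J. S. Rosenthal, "Optimal scaling of discrete approximations to Langevin diffusions," *Journal of the Royal Statistical Society B* vol. 60 pp. 255–268, 1998.

G. O. Roberts, and R. L. Tweedie, "Exponential convergence of Langevin distributions and their discrete approximations," *Bernoulli* vol. 2 pp. 341–363, 1996.

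K. Wu, S. Schmidler, and Y. Chen, "Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling," *Journal of Machine Learning Research* vol. 23, 2022.
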